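\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\Ot{\widetilde O}
\def\cN{\mathcal{N}}
\def\cJ{\mathcal{J}}
\def\cG{\mathcal{G}}

\begin{document}

\title{A Computational Threshold for the Efficient Identification\\ of L\'evy Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Linear systems driven by a L\'evy process describe returns with jumps and memory. Gerencs\'er and M\'anfay showed that the empirical characteristic function (ECF) method can estimate their dynamics more accurately than the prediction error (PE) method. We determine when this gain can be computed. Consider a scalar autoregression of large order $p$, observed along one trajectory of length $N\ge p^{2+\epsilon}$. The L\'evy noise is known and symmetric, satisfies a Cram\'er type condition, and has variance $\sigma^2$ and Fisher information $\mu$ in units of the jump size. An ECF estimator attains the Cram\'er--Rao bound as soon as $N\mu\ge p^{1+\epsilon}$. For polynomial time estimators the threshold lies instead at $N=p\sigma^2$. Above it they attain the Cram\'er--Rao bound. Below it, under the standard Learning With Errors assumption, none of them improves on the PE method even by a constant factor, although the ECF method can be better by any prescribed power of $p$.
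\end{abstract}

\section{Introduction}

Geometric L\'evy processes reproduce the jumps and fat tails of market prices, but their returns are independent. To allow for memory, Gerencs\'er and M\'anfay \cite{GM1} pass the increments $Z_n$ of a L\'evy process through a stable single-input-single-output filter,
\[
y_n=A(\theta^*)Z_n ,
\]
and call the result a L\'evy system. A L\'evy law is usually specified by its characteristic function $\varphi$. They therefore estimate $\theta^*\in\R^p$ by minimizing the single term ECF cost, which for one frequency $u$ is
\begin{equation}\label{eq:cost}
V(\theta)=\sum_n\big|e^{iu\varepsilon_n(\theta)}-\varphi(u)\big|^2,\qquad \varepsilon_n(\theta)=A^{-1}(\theta)y_n .
\end{equation}
They found that one frequency may be enough to beat the PE method, and they asked how much can be gained in this way.

For a fixed system and $N\to\infty$ the answer is known. If the noise has variance $\sigma^2$ and Fisher information $\mu$, the Cram\'er--Rao bound is $1/(\sigma^2\mu)$ times the PE covariance. Building on \cite{FM}, the three-stage ECF method of \cite{GM2} essentially attains this bound. The adaptive estimators of Kreiss \cite{Kreiss} attain it without knowing the noise law.

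These results are local. The cost \eqref{eq:cost} oscillates, and it is an assumption in \cite{GM1} that its expectation has only one stationary point in the search domain. When $p$ is large, such a domain has to be found first. We show that this difficulty can cancel the whole gain, whatever algorithm is used. With the PE risk normalized to $1$, and provided that $N\mu\ge p^{1+\epsilon}$, the optimal risks are asymptotically as follows.
\begin{center}
\begin{tabular}{l|cc}
 & $N\le p^{1-\epsilon}\sigma^2$ & $N\ge p^{1+\epsilon}\sigma^2$\\ \hline
all estimators & $1/(\sigma^2\mu)$ & $1/(\sigma^2\mu)$\\
polynomial time estimators & $1$ & $1/(\sigma^2\mu)$
\end{tabular}
\end{center}
The lower left entry is the main result. It rests on the hardness of Learning With Errors (LWE) \cite{Regev}; the other entries are unconditional. The threshold has a simple meaning. The PE residuals differ from the true noise by about $\sigma\sqrt{p/N}$, and the fine structure of the noise becomes usable when this error falls below the size of one jump.

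The lower bounds for the identification of linear systems in \cite{SMTJR,TP,BLMY} are information theoretic. Computational gaps are better understood for independent data. Hard phases of generalized linear models are predicted in \cite{BKMMZ}. LWE and its continuous version \cite{BRST,GVV} give lower bounds for periodic neurons \cite{SZB} and for sparse regression \cite{GVV2}. The closest work known to us is that of Diakonikolas, Gao, Kane, Lafferty and Pensia \cite{DGKLP} on regression with independent Gaussian regressors and discrete Gaussian noise. In our units they show that efficient statistical query algorithms need about $\sqrt p\,\sigma^2$ samples, and they conjecture that the right order for their contamination problem is $p\sigma^2$. Related barriers are studied in \cite{CS}. Our noise has a density, so we do not settle that conjecture. Our bound does reach $p\sigma^2$, covers all polynomial time algorithms and has the exact constant.

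The main obstacle is that the data form a single scalar trajectory. Consecutive regressors share all but one of their entries, and every response is fed back as a regressor. Problems with convolutional structure are usually based on structured variants of LWE \cite{RSSS}. We can use ordinary LWE because the non-Gaussian part of the noise can be attributed to a sparse random set of times. We first describe the noise processes to be considered.

\section{L\'evy processes with a tick size}\label{sec:levy}

Let $Z_n$, $n\in\Z$, be the increments of a symmetric L\'evy process with L\'evy measure $\nu$. Their characteristic function is $\varphi=e^{-\Psi}$, where
\[
\Psi(u)=\tfrac12\beta^2u^2+\int(1-\cos ux)\,\nu(dx),\qquad \sigma^2=\E Z_n^2=\beta^2+\int x^2\nu(dx).
\]
The pure jump case $\beta=0$ is allowed. The law of the noise depends on $p$, and all limits are taken as $p\to\infty$.

\medskip\noindent\textbf{Condition 1} There are constants $b,c>0$ such that $\sigma^2\asymp p^b$, $\nu(|x|>t)\le c^{-1}\sigma^2e^{-ct}$ for $t\ge1$, and
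\[
\Psi(u)\ge c\sigma^2u^2\quad(|u|\le1),\qquad \Psi(u)\ge c|u|^c\log p\quad(|u|\ge1).
\]

Thus jumps have at most about unit size, and they are small compared with $\sigma$. The last inequality is a quantitative Cram\'er condition, in which $c$ may be arbitrarily small. It implies that $Z_n$ has a smooth density $f$. We write $\mu=\int f'^2/f$, and recall that $\sigma^2\mu\ge1$.

Our main example is a price that moves mostly by one tick. Such moves are modelled by a Skellam process in \cite{BPS}. We add a small CGMY component \cite{CGMY}:
\begin{equation}\label{eq:example}
\beta=0,\qquad \nu=\tfrac12p^b(\delta_1+\delta_{-1})+(\log p)\,\nu_0,\qquad \nu_0(dx)=\frac{Ce^{-G|x|}}{|x|^{1+Y}}\,dx,
\end{equation}
with fixed $C,G>0$ and $0<Y<1$. This is a pure jump process of finite variation. The exponent $\Psi_0$ of $\nu_0$ is strictly increasing on $(0,\infty)$ and grows like $u^Y$, so Condition 1 holds. Note that $\varphi(2\pi)=p^{-c_0}$, where $c_0=\Psi_0(2\pi)$ can be given any positive value by the choice of $C$.

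\section{L\'evy systems of high order}\label{sec:systems}

We consider the stationary solution of
\begin{equation}\label{eq:AR}
y_n=\theta^{*T}x_n+Z_n,\qquad x_n=x_n(y)=(y_{n-1},\dots,y_{n-p})^T,
\end{equation}
and observe $y_{1-p},\dots,y_N$. The noise law is known. Put $B_\theta(z)=1-\sum_{j=1}^p\theta_jz^j$ and
\[
\Theta(m)=\{\theta:\ m^{-1}\le|B_\theta(z)|\le m\ \text{ for }|z|\le1\}.
\]

\noindent\textbf{Condition 2} There are constants $a>2$ and $m>1$ such that $N\asymp p^a$ and $\theta^*\in\Theta(m)$.

\medskip
For $\theta\in\Theta(m)$ we have $|\theta|\le m$. The matrix $\Gamma_\theta=\sigma^{-2}\E_\theta[x_nx_n^T]$ is Toeplitz with symbol $|B_\theta|^{-2}$, so its eigenvalues lie in $[m^{-2},m^2]$. The loss is the normalized excess prediction error, and the risk is its largest expectation:
\[
\ell(\hat\theta,\theta)=\frac Np(\hat\theta-\theta)^T\Gamma_\theta(\hat\theta-\theta),\qquad \mathcal R(\hat\theta)=\sup_{\theta\in\Theta(m)}\E_\theta\,\ell(\hat\theta,\theta).
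\]
The PE estimator is $(\sum_{n=1}^N x_nx_n^T)^{-1}\sum_{n=1}^N x_ny_n$. In this and all other estimators that we construct, a value that is undefined or has norm above $2m$ is replaced by $0$.

We set $L=\lceil\log^2p\rceil$, and $\Ot$ hides powers of $\log p$. A quantity is \emph{negligible} if it is $O(p^{-s})$ for every $s$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability. All such bounds are uniform over $\Theta(m)$. The distance between two laws is their total variation distance, and $g_\sigma$ is the density of $\cN(0,\sigma^2)$. The standard inequalities that we use are collected in the Appendix.

\section{Two identification problems}\label{sec:problems}

\textit{Unlimited computing time.} In this case the ECF method is efficient. The estimator is defined in Section \ref{sec:eff}.

\begin{theorem}\label{th:stat}
Under Conditions 1 and 2 the following hold.
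\begin{enumerate}
\item[(i)] The PE estimator has risk at most $1+o(1)$.
\item[(ii)] Every estimator has risk at least $(1-o(1))/(\sigma^2\mu)$.
\item[(iii)] If $N\mu\ge p^{1+\epsilon}$ for some $\epsilon>0$, then the ECF estimator has risk $(1+o(1))/(\sigma^2\mu)$. If $a>b+1$, this hypothesis holds automatically and the estimator is computable in polynomial time.
\end{enumerate}
\end{theorem}

\textit{Polynomial computing time.} A polynomial time procedure is a sequence of randomized Boolean circuits of size polynomial in $p$, which read the observations to polynomially many binary digits. The circuits may depend on the noise law in any way. We use the following assumption.

\medskip\noindent\textbf{Condition 3} (LWE) There are integers $q=q(k)$ with $2k<q\le k^{O(1)}$, and symmetric random variables $e=e(k)$ in $\Z_q$ with $\E\cos(2\pi e/q)\ge1/2$, with the following property. Let $s$ be uniform on $\{\pm1\}^k$. Consider polynomially many samples $(\mathbf a,\,s^T\mathbf a+e)\in\Z_q^k\times\Z_q$, with independent uniform vectors $\mathbf a$ and independent errors $e$. Every sequence of circuits of size polynomial in $k$ has advantage $o(1)$ in distinguishing these from independent uniform samples.

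\medskip
Micciancio \cite{Micc} reduced the usual form of LWE, with a uniform secret and discrete Gaussian errors, to this form. Regev \cite{Regev} gave a quantum reduction from the worst case approximation of lattice problems within polynomial factors to the usual form.

\begin{theorem}\label{th:main}
Assume Conditions 1, 2 and 3, and let $a<b+1$. Then every polynomial time estimator has risk at least $1-o(1)$.

More precisely, fix $1\le m'<m$ and any sequence $\bar\theta\in\Theta(m')$. Draw $\theta^*$ from $\Pi=\cN(\bar\theta,(L/N)I)$ conditioned on $\Theta(m)$. Then:
\begin{enumerate}
\item[(i)] for every polynomial time estimator $\hat\theta$ and every $\eta>0$ we have $P\big(\ell(\hat\theta,\theta^*)\le1-\eta\big)\to0$;
\item[(ii)] every polynomial time test has advantage $o(1)$ in distinguishing the observations from those of the same random system driven by $\cN(0,\sigma^2)$ noise.
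\end{enumerate}
\end{theorem}

So the hard systems are typical in a shrinking neighbourhood of every uniformly stable autoregression.

Consider the example \eqref{eq:example} with $2c_0<\min(b,a-1)$. We shall see that $\mu\sim8\pi^2p^{-2c_0}$, so the ECF estimator has risk $(1+o(1))p^{2c_0-b}/(8\pi^2)$. For instance, take $N=p^3$, $\sigma^2\sim p^{10}$ and $c_0=1/2$. Then the optimal risk has order $p^{-9}$, while the optimal polynomial time risk tends to $1$.

\section{Resonances of the characteristic function}\label{sec:res}

From now on we assume that $\nu$ is supported in $[-L,L]$. Remark 1 below shows that no generality is lost. Then $\Psi$ is entire. Since $\cosh t-1\le t^2$ for $|t|\le1$, we have
\begin{equation}\label{eq:strip}
\operatorname{Re}\Psi(u-ih)\ge\Psi(u)-\sigma^2h^2\qquad(u\in\R,\ |h|\le1/L).
\end{equation}
Put $z_0=\sigma\log^{3/4}p$. The case $u=0$ and Chernoff's bound give, for every deterministic sequence $d\in\ell^2$,
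\begin{equation}\label{eq:tail}
\Big|\sum_l d_lZ_l\Big|\le z_0|d|\qquad\text{w.o.p.}
\end{equation}

The first lemma says that all significant peaks of $\varphi$ have the same Gaussian shape. As a result, $f$ is a Gaussian density with a small ripple.

\begin{lemma}\label{lem:llt}
Under Condition 1 there are frequencies $0=u_0<\dots<u_J=\Ot(1)$, possibly with $J=0$, such that $u_j-u_{j-1}>1$, $\varphi'(u_j)=0$ and $\varphi_j:=\varphi(u_j)\le p^{-c}$ for $j\ge1$. Moreover, with
\[
w(z)=1+2\sum_{j=1}^J\varphi_j\cos u_jz=1+\Ot(p^{-c}),
\]
we have, uniformly for $|z|\le z_0$,
\[
\frac{f(z)}{g_\sigma(z)}=w(z)+\Ot(\sigma^{-2}),\qquad
\frac{f'(z)}{g_\sigma(z)}=w'(z)-\frac z{\sigma^2}w(z)+\Ot(\sigma^{-2}).
\]
\end{lemma}

\begin{proof}
Differentiate under the integral, and use Cauchy--Schwarz and $\sin^2t\le2(1-\cos t)$. For real $u$ and $|\operatorname{Im}\zeta|\le1/L$ we get
\begin{equation}\label{eq:der}
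0\le\sigma^2-\Psi''(u)\le L^2\Psi(u),\qquad|\Psi'''(u)|\le L^2\sigma\sqrt{2\Psi(u)},\qquad|\Psi^{(4)}(\zeta)|\le2L^2\sigma^2 .
\end{equation}
Let $E=\{u\in\R:\Psi(u)\le L\}$. By Condition 1 this set is compact and has diameter $\Ot(1)$. Recall that $\sqrt\Psi$ is subadditive and that $\Psi(u)\le\sigma^2u^2/2$.

Suppose that $u,u'\in E$ and $|u-u'|\le1$. Then $c\sigma^2|u-u'|^2\le\Psi(u-u')\le4L$, so $\Psi=O(L)$ between $u$ and $u'$. By \eqref{eq:der}, $\Psi''\ge\sigma^2/2$ on this segment, and hence the segment lies in $E$. It follows that the components of $E$ are more than $1$ apart. Each component contains a unique minimizer of $\Psi$, which is a stationary point. Call these minimizers $u_j$, $|j|\le J$, with $u_{-j}=-u_j$. They have the stated properties, and $E$ is covered by the disjoint windows $|u-u_j|\le2\sqrt L/\sigma$.

By \eqref{eq:strip} we may shift the contour in the inversion formula:
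\begin{equation}\label{eq:inv}
f(z)=\frac1{2\pi}\int_\R\exp\{-i(u-ih)z-\Psi(u-ih)\}\,du .
\end{equation}
Take $h=z/\sigma^2$. Then the integrand has modulus at most $e^{-\Psi(u)}$. Since $\int(1+u^2)e^{-\Psi(u)/2}du=O(1)$, the integral outside the windows is $O(e^{-L/2})$. This is negligible relative to $g_\sigma(z)$ for $|z|\le z_0$.

In the $j$th window write $u=u_j+t$ and $\zeta=t-ih$, so that $|\zeta|=\Ot(1/\sigma)$. Taylor's formula and \eqref{eq:der} give
\[
\Psi(u_j+\zeta)=\Psi(u_j)+\tfrac12\sigma^2\zeta^2+\Ot(\sigma^{-2}).
\]
The integrand therefore equals
\[
\varphi(u_j)\,e^{-iu_jz}\,e^{-z^2/(2\sigma^2)}\,e^{-\sigma^2t^2/2}\big(1+\Ot(\sigma^{-2})\big).
\]
Integrating in $t$ and summing over $j$ gives the first formula. For $f'$ the integrand has the extra factor $-iu_j-it-h$. The main term odd in $t$ integrates to zero, and the second formula follows.
\end{proof}

The lemma suggests a score function that combines the PE score with the ECF scores at the frequencies $u_j$:
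\[
\varrho(z)=\frac z{\sigma^2}+2\sum_{j=1}^Ju_j\varphi_j\sin u_jz,\qquad \mu_0=\E\varrho'(Z_1)=\frac1{\sigma^2}+2\sum_{j=1}^Ju_j^2\varphi_j^2 .
\]
Note that $\mu_0=o(1)$ and $\sum_j u_j\varphi_j=\Ot(\sqrt{\mu_0})$.

\begin{lemma}\label{lem:fisher}
Under Condition 1 we have $\mu=(1+o(1))\mu_0$. Moreover, uniformly in $t\in\R$,
\[
\E\varrho(Z_1-t)=-\mu_0\big(t+\Ot(|t|^3)\big),\qquad\operatorname{Var}\varrho(Z_1-t)\le(1+o(1))\mu_0 .
\]
\end{lemma}

\begin{proof}
The mean follows from $\E\sin u_j(Z_1-t)=-\varphi_j\sin u_jt$. For the variance use
\[
\E[Z_1\sin u_j(Z_1-t)]=-\varphi'(u_j)\cos u_jt=0,\qquad
\E[\sin u_j(Z_1-t)\sin u_l(Z_1-t)]=\tfrac12\delta_{jl}+O(p^{-c}).
\]
Integration by parts and Cauchy--Schwarz give
\begin{equation}\label{eq:CS}
\mu\ge(\E\varrho'(Z_1))^2/\E\varrho(Z_1)^2\ge(1-o(1))\mu_0.
\end{equation}
By Lemma \ref{lem:llt}, $-f'/f=\varrho+o(\sqrt{\mu_0})$ uniformly on $|z|\le z_0$. So this range contributes at most $(1+o(1))\mu_0$ to $\mu$.

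For $|z|\ge z_0-1$ use \eqref{eq:inv} with $h=h_0\operatorname{sign}z$, where $h_0=z_0/(4\sigma^2)$. It gives $f(z)+|f''(z)|=O(e^{-h_0|z|/2})$. If $0\le f\le M$ and $|f''|\le M$ on $[z-1,z+1]$, then Taylor's formula with step $\sqrt{f(z)/M}$ gives $f'(z)^2\le3Mf(z)$. Hence the range $|z|>z_0$ contributes $O(h_0^{-1}e^{-h_0z_0/2})$, which is negligible.
\end{proof}

We also need two facts about the filter. Let $\theta\in\Theta(m)$. Bernstein's inequality for polynomials gives $|B_\theta'(z)|\le3pm$ for $|z|\le1+1/p$. Hence $|B_\theta(z)|\ge1/(2m)$ for $|z|\le1+1/(6pm^2)$. The $l$th Taylor coefficient of $1/B_\theta$ is therefore $O(e^{-l/(7pm^2)})$, and lags beyond $pL/2$ have a negligible effect.

For a finite time interval let $A_\theta$ be the lower triangular Toeplitz matrix of $1/B_\theta$. It maps the noise to the output under zero initial conditions. For $\theta\in\Theta(m)$ we have $\|A_\theta^{\pm1}\|\le m$.

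\begin{lemma}\label{lem:filter}
Assume Conditions 1 and 2. The following hold for the L\'evy noise and for Gaussian noise of variance $\sigma^2$.
\begin{enumerate}
\item[(i)] Start \eqref{eq:AR} from a state that is independent of the later noise and has polynomially bounded mean norm. Discard $pL$ outputs. Then the law of the next $N+p$ outputs is at negligible distance from the stationary law.
\item[(ii)] Let $\cJ$ be an interval of at most $2N$ times. For the stationary solution, and also under zero initial conditions, w.o.p.
\[
\Big\|\sum_{n\in\cJ}x_nx_n^T-|\cJ|\sigma^2\Gamma_{\theta^*}\Big\|=\Ot(\sigma^2p\sqrt N)=o(\sigma^2N/L).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Drive the given solution and a stationary one by the same noise. Their difference $d$ on the observation window depends only on the two initial states, and $\E|d|$ is negligible. Given the past of the window, adding $d$ to the output amounts to shifting the noise vector in the window by $A_{\theta^*}^{-1}d$. Since $\int(\sqrt{f(z-t)}-\sqrt{f(z)})^2dz\le\mu t^2/4$, this changes the law by $O(\sqrt\mu\,|d|)$.

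(ii) Each entry of the sum is a quadratic form in the noise whose matrix has norm at most $m^2$ and rank at most $2N$. Drop the remote past and truncate the noise at $\pm z_0$. By \eqref{eq:tail} this has a negligible effect, w.o.p.\ and in expectation. By the Hanson--Wright inequality each entry is then w.o.p.\ within $\Ot(\sigma^2\sqrt N)$ of its mean. Zero initial conditions change the mean of the sum by $O(pL\sigma^2)$ in norm.
\end{proof}

\noindent\textit{Remark 1}: For a general $\nu$ write the noise as $Z_n+Z_n'$, where $Z_n'$ is the sum of the jumps of size above $L$. Both $P(Z_n'\ne0)$ and $\E Z_n'^2$ are negligible, and $Z_n$ satisfies Condition 1 with a smaller $c$. Removing $Z_n'$ for $-p-pL<n\le N$ and applying Lemma \ref{lem:filter}(i) shows that the law of the observations changes negligibly. The Fisher information of $Z_n+Z_n'$ is at most that of $Z_n$, and it still satisfies \eqref{eq:CS}. Hence both theorems follow from the truncated case.

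\medskip\noindent\textit{Remark 2}: In the example \eqref{eq:example} each $u_j$ is within $\Ot(1/\sigma)$ of a multiple of $2\pi$. We have $\varphi_1\sim p^{-c_0}$, and the other $\varphi_j$ are smaller by a power of $p$. Thus $\mu\sim8\pi^2p^{-2c_0}$ when $2c_0<b$. Asymptotically, one frequency carries all the information.

\section{Analysis of the polynomial time problem}\label{sec:hard}

Throughout this section $2<a<b+1$. In particular $b>1$ and $a<2b$. Fix $0<\epsilon_0<\min(c,1,b+1-a)/5$ and put
\[
k=\lfloor p^{\epsilon_0}\rfloor,\qquad N'=N+2p+pL,\qquad\tau^2=\frac1{NL},\qquad r^2=L,\qquad\sigma_0^2=\sigma^2-r^2 .
\]
If $\theta\sim\Pi$, then w.o.p.
\begin{equation}\label{eq:prior}
\sup_{|z|\le1}|B_\theta(z)-B_{\bar\theta}(z)|=\Ot(\sqrt{p/N}).
\end{equation}
On this event $\theta\in\Theta(m)$ and $\|\Gamma_\theta-\Gamma_{\bar\theta}\|=o(1)$. We may therefore ignore the conditioning in Theorem \ref{th:main}. The theorem will follow from the next simulation result.

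\begin{proposition}\label{prop:sim}
There is a polynomial time procedure that maps $N'$ elements of $\Z_q^k\times\Z_q$ to a vector $\theta_0\in\R^p$ and a record $\mathbf y\in\R^{N+p}$, with the following properties.
\begin{enumerate}
\item[(i)] For LWE samples there is a random vector $\theta$ with $\E|\theta-\theta_0|^2=p/(NL)$ such that the law of $(\theta,\mathbf y)$ is within $o(1)$ of the joint law of $\theta^*$ and the observations in Theorem \ref{th:main}.
\item[(ii)] For uniform samples the same holds with Gaussian noise in place of the L\'evy noise. In addition, for every estimator $\hat\theta=\hat\theta(\mathbf y)$ and every $\eta>0$,
\begin{equation}\label{eq:null}
P\Big(\frac Np(\hat\theta-\theta_0)^T\Gamma_{\bar\theta}(\hat\theta-\theta_0)\le1-\eta\Big)\to0 .
\end{equation}
\end{enumerate}
\end{proposition}

We begin with three lemmas. The first moves the samples to the torus $\mathbb T=\R/\Z$. In \cite{GVV} this is done by Gaussian smoothing. We need only one Fourier coefficient, and the Fej\'er kernel gives it exactly. In the uniform case $s$ denotes an independent dummy secret.

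\begin{lemma}\label{lem:torus}
Each sample can be transformed in polynomial time into a pair $(\alpha,\gamma)\in\mathbb T^k\times\mathbb T$, with $\alpha$ uniform and independent of $s$, such that
\[
\E[e^{2\pi i\gamma}\mid\alpha,s]=\begin{cases}\kappa\, e^{2\pi is^T\alpha}&\text{for an LWE sample,}\\0&\text{for a uniform sample.}\end{cases}
\]
Here $\kappa\in[1/4,1]$ depends only on $k$.
\end{lemma}

\begin{proof}
Let $F$ be the Fej\'er density on $\mathbb T$ with Fourier coefficients $\hat F(j)=(1-|j|/(q-1))_+$. Map a sample $(\mathbf a,\mathbf b)$ to $\alpha=\mathbf a/q+\xi$ and $\gamma=\mathbf b/q$, where the coordinates of $\xi$ are independent with density $F$. For $j\in\{0,\pm1\}$ the trigonometric polynomial $F(t)e^{-2\pi ijt}$ has degree less than $q$. Hence
\[
\frac1q\sum_{l=0}^{q-1}F(t-l/q)\,e^{-2\pi ij(t-l/q)}=\hat F(j)\qquad\text{for all }t .
\]
The case $j=0$ shows that $\alpha$ is uniform. The cases $j=\pm1$ give $\E[e^{-2\pi is^T\xi}\mid\alpha,s]=\hat F(1)^k\ge1/2$. For an LWE sample $\gamma-s^T\alpha=e/q-s^T\xi$, so the claim holds with $\kappa=\hat F(1)^k\,\E\cos(2\pi e/q)$. The uniform case is clear.
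\end{proof}

The second lemma deals with the overlap of the regressors. It shows that $k$ random filters of one trajectory, read at a sparse random set of times, are almost orthogonal linear functionals. The argument is the usual one for random submatrices \cite{Tropp1}.

\begin{lemma}\label{lem:thin}
Let $U$ be a $p\times k$ matrix of independent standard normal variables. Independently, let $S$ contain each $n\in\{p+1,\dots,N'\}$ with probability $\rho=\Ot(p^{-c})$, independently over $n$. Define $T_0v=(U^Tx_n(v))_{n\in S}$ for $v\in\R^{N'}$. Then $T_0T_0^T\succeq(p/2)I$ with probability tending to $1$.
\end{lemma}

\begin{proof}
Let $U_i$ be the $i$th column of $U$, and let $C_i$ be the matrix of $v\mapsto(U_i^Tx_n(v))_{p<n\le N'}$. Let $P$ be the diagonal projection onto $S$. The matrix $p^{-1}T_0T_0^T-I$ consists of the $k^2$ blocks $PHP$, where $H=p^{-1}C_iC_j^T-\delta_{ij}I$.

W.o.p.\ $\|C_i\|\le\sup_{|z|=1}|\sum_lU_{li}z^l|=\Ot(\sqrt p)$, so $\|H\|=\Ot(1)$. The entries of $H$ are centered Gaussian quadratic forms, and by the Hanson--Wright inequality they are $\Ot(p^{-1/2})$ w.o.p. Fix such a $U$ and remove the diagonal of $H$, at a cost of $\Ot(p^{-1/2})$ in norm.

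Now $H=4\E[QH(I-Q)]$, where $Q$ is a diagonal matrix of fair coin flips. Hence $\E\|PHP\|\le4\E\|PHP'\|$, where $P'$ is an independent copy of $P$. Let $H_n$ be the columns of $H$. Apply the matrix Chernoff inequality first to $\sum_nP'_{nn}(PH_n)(PH_n)^T$, and then to $\sum_lP_{ll}\operatorname{diag}_n(H_{ln}^2)$. This gives
\begin{align*}
\E\|PHP'\|^2&\le2\rho\|H\|^2+(\log N')\,\E\max_n|PH_n|^2,\\
\E\max_n|PH_n|^2&\le2\rho\|H\|^2+(\log N')\max_{l,n}H_{ln}^2 .
\end{align*}
Summing over the blocks, $\E\|p^{-1}T_0T_0^T-I\|=\Ot\big(k^2(\sqrt\rho+p^{-1/2})\big)=o(1)$.
\end{proof}

The third lemma deals with feedback. We shall add a small correction $R$ to a Gaussian noise $G$. The correction should pass through the filter $A_\theta$, which depends on the secret. The lemma shows that the known filter $A_{\bar\theta}$ can be used instead.

\begin{lemma}\label{lem:feedback}
Let $\theta\sim\Pi$. Independently of $\theta$, let $(G_n,R_n)$, $1\le n\le N'$, be independent pairs with densities proportional to $g_{\sigma_0}(x)g_r(t)w_n(x+t)$, where each $w_n$ is either $1$ or $w$. Then the laws of
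\[
(\theta,\ A_\theta G+A_{\bar\theta}R)\qquad\text{and}\qquad(\theta,\ A_\theta(G+R))
\]
are within $o(1)$ of each other.
\end{lemma}

\begin{proof}
Put $\tilde Z=G+R$. Its $n$th coordinate has density proportional to $g_\sigma w_n$. The factor $w_n$ does not affect the conditional law of $R_n$ given $\tilde Z_n$. Hence $R=\lambda\tilde Z+r_1W'$, where $\lambda=r^2/\sigma^2$, $r_1\le r$, and $W'$ is a standard normal vector independent of $\tilde Z$.

Next we split off a Gaussian component of $\tilde Z$. Let $\beta_0=1/\max(1,u_J)$ and $\sigma_1^2=\sigma^2-\beta_0^2$. The convolution of $g_{\sigma_1}(z)\cos(u\sigma^2z/\sigma_1^2)$ with $g_{\beta_0}$ equals
\[
\exp\{-u^2\beta_0^2\sigma^2/(2\sigma_1^2)\}\,g_\sigma(z)\cos uz .
\]
For $u=u_j$ the exponential factor is at least $1/e$. Thus $g_\sigma w_n=(g_{\sigma_1}\tilde w_n)*g_{\beta_0}$ for an even function $\tilde w_n=1+\Ot(p^{-c})$. So we may write $\tilde Z=K+\beta_0W$, where $W$ is standard normal, the $K_n$ are independent and centered with $\E K_n^2\le2\sigma^2$, and $\theta,K,W,W'$ are independent.

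Let $D=A_\theta^{-1}A_{\bar\theta}-I$. After multiplication by $A_\theta^{-1}$, the two vectors to be compared are $\tilde Z+DR$ and $\tilde Z$. Given $(\theta,K)$, their laws are $\cN(K+\lambda DK,\beta_0^2(I+\Delta))$ and $\cN(K,\beta_0^2I)$, where
\[
\Delta=\lambda(D+D^T)+(\lambda^2+r_1^2/\beta_0^2)DD^T .
\]
Their distance is $O(\lambda|DK|/\beta_0+\|\Delta\|_F)$.

On the event \eqref{eq:prior} we have $\|D\|=\Ot(\sqrt{p/N})$. It follows that $\|D\|_F=\Ot(\sqrt p)$ and $\|DD^T\|_F=\Ot(p/\sqrt N)$. Also $\E[|DK|^2\mid\theta]\le2\sigma^2\|D\|_F^2$ and $1/\beta_0=\Ot(1)$. The mean distance is therefore $\Ot(\sqrt p/\sigma+p/\sqrt N)$. This tends to $0$ because $b>1$ and $a>2$.
\end{proof}

We can now describe the simulation. It borrows three devices from lattice cryptography: Gaussian sampling on cosets \cite{GPV,GVV}, the splitting of a Gaussian posterior \cite{KLSS}, and Gaussian randomized rounding \cite{Peikert}.

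\begin{proof}[Proof of Proposition \ref{prop:sim}]
Let $(\alpha_n,\gamma_n)$, $n\le N'$, be the pairs given by Lemma \ref{lem:torus}. The procedure has four steps.

\medskip\noindent\textit{Step 1: marks and filters.} For $p<n\le N'$ draw independent marks $\omega_n\in\{0,\dots,J\}$ with $P(\omega_n=j)=2\varphi_j/\kappa$ for $j\ge1$. Let $S=\{n:\omega_n\ne0\}$. Draw $U$ as in Lemma \ref{lem:thin} and define
\[
(Tv)_n=\frac{u_{\omega_n}\tau}{2\pi\sqrt k}\,U^Tx_n(v)\in\R^k,\qquad n\in S .
\]

\noindent\textit{Step 2: a Gaussian path that contains the $\alpha_n$.} Draw $\theta'\sim\Pi$ and let $\Omega=\sigma_0^2A_{\theta'}A_{\theta'}^T$. By Lemma \ref{lem:thin} and $u_{\omega_n}>1$, with probability tending to $1$,
\begin{equation}\label{eq:wide}
T\Omega T^T\succeq\frac{\sigma_0^2\,p}{8\pi^2m^2kNL}\,I\succeq L\,I .
\end{equation}
The last inequality is where the threshold $N=p\sigma^2$ enters.

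Generate a vector $X$ one coordinate at a time. For each coordinate take its conditional density under $\cN(0,T\Omega T^T)$ given the earlier coordinates. Restrict this density to the coset of $\Z$ given by the corresponding coordinate of $(\alpha_n)_{n\in S}$, normalize, and sample. Then draw $v$ from $\cN(0,\Omega)$ conditioned on $Tv=X$. By construction
\begin{equation}\label{eq:coset}
(Tv)_n=\alpha_n\pmod 1,\qquad n\in S.
\end{equation}
If \eqref{eq:wide} fails, simply draw $v\sim\cN(0,\Omega)$.

\medskip\noindent\textit{Step 3: a part of the posterior.} In the Gaussian model of Step 2, with $v_n=0$ for $n\le0$, the posterior of $\theta'$ given $v$ is $\cN(\theta_v,\Sigma_v)$, where
\[
\Sigma_v^{-1}=\frac NL\,I+\frac1{\sigma_0^2}\sum_{n=1}^{N'}x_n(v)x_n(v)^T,\qquad
\theta_v=\Sigma_v\Big(\frac NL\,\bar\theta+\frac1{\sigma_0^2}\sum_{n=1}^{N'}x_n(v)v_n\Big).
\]
Draw $\theta_0\sim\cN(\theta_v,\Sigma_v-\tau^2I)$. If this matrix is not positive definite, set $\theta_0=0$.

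\medskip\noindent\textit{Step 4: the ripple.} For $n\notin S$ draw $R_n$ from $g_r$. For $n\in S$ draw $R_n$ from the density proportional to
\begin{equation}\label{eq:R}
g_r(t)\Big\{1+\cos\Big(u_{\omega_n}\big(v_n-\theta_0^Tx_n(v)+t\big)-2\pi\gamma_n\Big)\Big\}.
\end{equation}
Return $\theta_0$ and the last $N+p$ entries $\mathbf y$ of $v+A_{\bar\theta}R$.

\medskip
The procedure uses linear algebra on matrices that are polynomially conditioned with probability tending to $1$, one-dimensional continuous and discrete Gaussian sampling, and rejection sampling. All of this can be done to polynomially many digits in polynomial time. Each entry of $\mathbf y$ has a bounded density, because of $R$. Hence, with enough extra digits, rounding errors change the digits read by an estimator only with negligible probability. We therefore analyze the exact procedure.

\medskip\noindent\textit{The law of $v$.} Under \eqref{eq:wide} every conditional variance in Step 2 is at least $L$. By Poisson summation, every normalizing sum is $1+O(e^{-L})$. The cosets are independent, uniform and independent of $s$. Thus, given $(\omega,U,\theta',s)$, the density of $X$ is that of $\cN(0,T\Omega T^T)$ up to a negligible relative error. Up to negligible distance, then, $(\theta',v)$ follows the Gaussian model and is independent of $(\omega,U,s)$. By Lemma \ref{lem:filter}(ii) and \eqref{eq:prior}, w.o.p.
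\begin{equation}\label{eq:post}
\big\|N(\Sigma_v-\tau^2I)-\Gamma_{\bar\theta}^{-1}\big\|=o(1).
\end{equation}

\noindent\textit{The true parameter.} Define
\[
\theta=\theta_0+\tau k^{-1/2}Us .
\]
Since $|s|^2=k$, the second term has law $\cN(0,\tau^2I)$ given $(\omega,s,v,\theta_0)$. This gives $\E|\theta-\theta_0|^2=p\tau^2$. It also shows that, given $(\omega,v)$, the vector $\theta$ has the posterior law $\cN(\theta_v,\Sigma_v)$. Consequently, up to negligible distance, $(\theta,v)$ has the same law as $(\theta',v)$ and is independent of $\omega$. In other words,
\[
\theta\sim\Pi,\qquad G:=A_\theta^{-1}v\sim\cN(0,\sigma_0^2I),\qquad\text{and $\theta$, $G$, $\omega$ are independent.}
\]

\noindent\textit{LWE samples.} The vector $s$ is integral, so \eqref{eq:coset} gives
\[
2\pi s^T\alpha_n=u_{\omega_n}(\theta-\theta_0)^Tx_n(v)\pmod{2\pi}.
\]
The integral of \eqref{eq:R} is $1+O(e^{-L/2})$, so its normalization can be ignored. The $\gamma_n$ were not used in Steps 1--3, and they are independent given $(\alpha,s)$. Average \eqref{eq:R} over $\gamma_n$, using Lemma \ref{lem:torus} and $G_n=v_n-\theta^Tx_n(v)$. Given $s$ and all the variables of Steps 1--3, the $R_n$ are independent, and for $n\in S$ the density of $R_n$ is
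\[
g_r(t)\big\{1+\kappa\cos u_{\omega_n}(G_n+t)\big\}.
\]
This holds on the event \eqref{eq:wide}, and using it everywhere changes the joint law by $o(1)$. The density depends only on $(G_n,\omega_n)$. Averaging over the marks turns it into $g_r(t)w(G_n+t)$ for every $n>p$.

We are now in the situation of Lemma \ref{lem:feedback}, with $w_n=1$ for $n\le p$ and $w_n=w$ for $n>p$. Up to distance $o(1)$, the path $v+A_{\bar\theta}R$ is thus the output of the system $\theta$ driven by independent noise variables. For $n>p$ these have the density $\tilde f$ proportional to $g_\sigma w$.

The integral of $g_\sigma w$ differs negligibly from $1$. By Lemma \ref{lem:llt} and \eqref{eq:tail},
\[
\int\Big(\sqrt f-\sqrt{\tilde f}\Big)^2=\Ot(\sigma^{-4}).
\]
Replacing $\tilde f$ by $f$ at all times $n>p$ therefore costs $\Ot(\sqrt N/\sigma^2)=o(1)$, because $a<2b$. Lemma \ref{lem:filter}(i) completes the proof of (i).

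\medskip\noindent\textit{Uniform samples.} Averaging over $\gamma_n$ now removes the cosine from \eqref{eq:R}. Up to negligible distance, $R\sim\cN(0,r^2I)$ is independent of $s$ and of Steps 1--3. Lemma \ref{lem:feedback} with all $w_n=1$ and Lemma \ref{lem:filter}(i) give the first claim of (ii).

Moreover, $\hat\theta(\mathbf y)$ and $\theta_0$ are independent given $v$. By Anderson's inequality and \eqref{eq:post}, the probability in \eqref{eq:null} is at most $P\big(\chi^2_p\le(1-\eta+o(1))p\big)+o(1)$. This tends to $0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
A test that contradicts (ii), applied to $\mathbf y$, distinguishes LWE samples from uniform ones. Since $p$ is polynomial in $k$, this contradicts Condition 3.

Suppose that (i) fails for some $\hat\theta$ and $\eta$. Run the procedure, compute $\hat\theta(\mathbf y)$, and accept if
\[
\frac Np(\hat\theta-\theta_0)^T\Gamma_{\bar\theta}(\hat\theta-\theta_0)\le1-\eta/2 .
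\]
For LWE samples, $N|\theta-\theta_0|^2/p$ and $\|\Gamma_\theta-\Gamma_{\bar\theta}\|$ tend to $0$ in probability. So the acceptance probability does not tend to $0$. For uniform samples it does, by \eqref{eq:null}. This again contradicts Condition 3.

Finally, the risk is at least the mean loss under the prior, which is at least $1-o(1)$ by (i).
\end{proof}

\section{Efficiency of the ECF method}\label{sec:eff}

We now define the ECF estimator of Theorem \ref{th:stat}(iii). Let $M$ be a sufficiently large constant. Split the sample into intervals $\cJ_0,\dots,\cJ_M$, separated by gaps of length $2pL$. The first $M$ intervals have length $\lfloor N/L\rfloor$, so the last has length $(1-o(1))N$.

The initial estimate is computed on $\cJ_0$. If $a>b+1$, it is the PE estimate. Otherwise it is a global minimizer of the single term cost \eqref{eq:cost} over $|\theta|\le m$, where $u$ is the frequency $u_j$, $j\ge1$, with the largest $\varphi_j$. This minimization is the only step that is not done in polynomial time.

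On each of the remaining intervals $\cJ$ we make one scoring step:
\begin{equation}\label{eq:step}
\theta^+=\theta+\mu_0^{-1}\cG^{-1}\sum_{n\in\cJ}x_n\,\varrho(y_n-\theta^Tx_n),\qquad\cG=\sum_{n\in\cJ}x_nx_n^T .
\end{equation}
This is a Newton step for ECF scores multiplied by the regressors, as in \cite{GM2}.

\begin{lemma}\label{lem:init}
Assume Conditions 1 and 2 and $N\mu\ge p^{1+\epsilon}$. Then for some $\epsilon_1>0$ the error $\delta$ of the initial estimate satisfies $\sigma|\delta|\le p^{-\epsilon_1}$ w.o.p.
\end{lemma}

\begin{proof}
By \eqref{eq:tail}, all $y_n$ and $Z_n$ in the sample are $\Ot(\sigma)$ w.o.p. After truncation, Azuma's inequality bounds each coordinate of $\sum x_nZ_n$ by $\Ot(\sigma^2\sqrt N)$. By Lemma \ref{lem:filter}(ii), the PE error is $\Ot(\sqrt{p/N})$ w.o.p. This settles the case $a>b+1$.

If $a\le b+1$, then $N\sigma^{-2}=O(p)$. Lemma \ref{lem:fisher} then shows that $J\ge1$ and $N\varphi(u)^2\ge p^{1+\epsilon/2}$. Write $\delta=\theta-\theta^*$. Minimizing \eqref{eq:cost} amounts to maximizing
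\[
\Phi(\delta)=\sum_{n\in\cJ_0}\cos u(Z_n-\delta^Tx_n)=\varphi(u)\sum_{n\in\cJ_0}\cos(u\delta^Tx_n)+\Lambda(\delta).
\]
Here $\Lambda(\delta)$ is a sum of bounded martingale differences. We claim that w.o.p., uniformly in $|\delta|\le2m$,
\begin{equation}\label{eq:unif}
\Lambda(\delta)=\Ot(\sqrt{pN}),\qquad\sum_{n\in\cJ_0}\big(\cos(u\delta^Tx_n)-\E\cos(u\delta^Tx_n)\big)=\Ot(p\sqrt N).
\end{equation}
Both functions have polynomial Lipschitz constants w.o.p. So it suffices to treat a net of $e^{O(p\log p)}$ points, with failure probability $e^{-pL}$ at each point. For $\Lambda$ use Azuma's inequality. In the second sum, first replace $x_n$ by the part generated by the last $2pL$ noise variables. W.o.p.\ this change is negligible, uniformly in $\delta$. The sum then splits into $2pL$ sums of independent terms, each of which is $O(\sqrt N)$ with the required probability. This proves \eqref{eq:unif}.

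Write $\delta^Tx_n=\sum_ld_lZ_{n-l}$, so that $|d|^2=\delta^T\Gamma_{\theta^*}\delta\ge|\delta|^2/m^2$. Since $u\ge1$, Condition 1 gives $\Psi(ud_l)\ge c\min(\sigma^2d_l^2,1)$. Hence, for some constant $c_1>0$,
\[
1-\E\cos(u\delta^Tx_n)=1-\exp\Big\{-\sum_l\Psi(ud_l)\Big\}\ge c_1\min(\sigma^2|\delta|^2,1).
\]
At the maximizer we have $\Phi(\delta)\ge\Phi(0)$, so \eqref{eq:unif} yields
\[
\min(\sigma^2|\delta|^2,1)=\Ot\Big(\frac p{\sqrt N}+\frac{\sqrt{p/N}}{\varphi(u)}\Big).
\]
The right-hand side is at most a negative power of $p$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:stat}]
Write $\Gamma=\Gamma_{\theta^*}$. Our estimators are bounded, so events of negligible probability contribute negligibly to their risks.

(i) By Lemma \ref{lem:filter}(ii), w.o.p.\ the loss of the PE estimator is at most
\[
\frac{1+o(1)}{pN\sigma^4}\,\Big|\Gamma^{-1/2}\sum_{n=1}^Nx_nZ_n\Big|^2 .
\]
The summands are martingale differences, so the squared norm has expectation $pN\sigma^4$.

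(ii) Let $h=1/(pL)$. Draw the coordinates of $\theta^*$ independently from the density $h^{-1}\cos^2(\pi t/(2h))$ on $[-h,h]$. Then $\theta^*\in\Theta(m)$ and $\|\Gamma-I\|=o(1)$. It is enough to bound the Euclidean error, and we may project the estimator onto the cube $[-h,h]^p$.

By Lemma \ref{lem:filter}(i), we may assume that the data form a run of length $(1+o(1))N$ with zero initial conditions. Their Fisher information for $\theta_j^*$ is
\[
\mu\sum_n\E y_{n-j}^2\le(1+o(1))N\sigma^2\mu .
\]
The information of the prior is $\pi^2/h^2=o(N)$. The van Trees inequality, applied with the other coordinates fixed, gives $\E(\hat\theta_j-\theta^*_j)^2\ge(1-o(1))/(N\sigma^2\mu)$. Summing over $j$ proves (ii).

(iii) Consider one step \eqref{eq:step}. Put $\delta=\theta-\theta^*$, $\delta^+=\theta^+-\theta^*$ and $t_n=\delta^Tx_n$. Because of the gap before $\cJ$, the regressors in $\cJ$ are independent of $\delta$ up to a negligible term. So \eqref{eq:tail} gives $\max_{n\in\cJ}|t_n|=\Ot(\sigma|\delta|)$ w.o.p.

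Let $\zeta_n$ be $\varrho(Z_n-t_n)$ minus its conditional mean given the past. By Lemma \ref{lem:fisher},
\begin{equation}\label{eq:rec}
\delta^+=\cG^{-1}\sum_{n\in\cJ}x_nr_n+\mu_0^{-1}\cG^{-1}\sum_{n\in\cJ}x_n\zeta_n,\qquad r_n=\Ot(|t_n|^3).
\end{equation}
The first term has norm at most $\|\cG^{-1}\|^{1/2}(\sum r_n^2)^{1/2}=\Ot(\sigma^2|\delta|^3)$. In the second term $\zeta_n=\Ot(\sqrt{\mu_0})$ w.o.p., and we apply Azuma's inequality to each coordinate. Thus w.o.p.
\[
\sigma|\delta^+|=\Ot\big((\sigma|\delta|)^3+d_*\big),\qquad d_*=\sqrt{p/(N\mu_0)} .
\]
Here $N^{-1/2}\le d_*=O(p^{-\epsilon/2})$. By Lemma \ref{lem:init}, if $M$ is large enough, then $\sigma|\delta|=\Ot(d_*)$ w.o.p.\ before the last step.

In the last step the first term of \eqref{eq:rec} has loss
\[
\Ot\big(Nd_*^6/(p\sigma^2)\big)=\Ot(d_*^4)/(\sigma^2\mu_0)=o\big(1/(\sigma^2\mu_0)\big).
\]
W.o.p.\ the second term has loss at most
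\[
\frac{1+o(1)}{pN\sigma^4\mu_0^2}\,\Big|\Gamma^{-1/2}\sum_{n\in\cJ_M}x_n\zeta_n\Big|^2 .
\]
By the variance bound in Lemma \ref{lem:fisher}, this expression has expectation at most $(1+o(1))/(\sigma^2\mu_0)$. The triangle inequality, the relation $\mu\sim\mu_0$ and part (ii) give the stated risk.

If $a>b+1$, then $N\mu\ge N/\sigma^2\asymp p^{a-b}$, so the hypothesis holds. In this case the estimator only requires solving $M+1$ linear systems.
\end{proof}

\section{Discussion}

Suppose that $a<b+1$ and $N\mu\ge p^{1+\epsilon}$. Then the global minimizer of the single term cost \eqref{eq:cost} is all that is needed for efficient estimation. By Theorem \ref{th:main} it cannot be found in polynomial time, even for typical data from the model. No other cost function or initialization can improve on the PE method in polynomial time. Such a procedure cannot even detect that the noise has jumps.

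Some complexity assumption is unavoidable. If $\mathrm{P}=\mathrm{NP}$, then \eqref{eq:cost} can be minimized to the required accuracy in polynomial time, and the gap disappears. It is also essential that the noise varies with $p$: the hard regime is the one in which the variance, counted in ticks, exceeds the number of observations per parameter.

Several cases are not covered. We assume $a>2$, and we do not determine the polynomial time risk at $a=b+1$. Symmetry is needed for the error $\Ot(\sigma^{-2})$ in Lemma \ref{lem:llt}. The damping $\varphi_j\le p^{-c}$ makes the set $S$ sparse. For resonances of constant height our method would need a convolutional version of LWE.

\section{Appendix}

We list the standard results used above. Here $c_2$ is a positive absolute constant.

\medskip\noindent\textit{Azuma's inequality.} A sum of $n$ martingale differences bounded by $K$ exceeds $t$ in modulus with probability at most $2e^{-t^2/(2nK^2)}$.

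\medskip\noindent\textit{The Hanson--Wright inequality} \cite{RV}. If $\xi$ has independent centered coordinates with subgaussian norms at most $K$, then
\[
P\big(|\xi^TH\xi-\E\xi^TH\xi|>t\big)\le2\exp\Big\{-c_2\min\Big(\frac{t^2}{K^4\|H\|_F^2},\frac t{K^2\|H\|}\Big)\Big\}.
\]

\noindent\textit{The matrix Chernoff inequality} \cite[Theorem 5.1.1]{Tropp2}. If the $X_n$ are independent positive semidefinite $d\times d$ matrices with $\|X_n\|\le K$, then $\E\|\sum X_n\|\le2\|\sum\E X_n\|+K\log d$.

\medskip\noindent\textit{Gaussian polynomials.} If the $\xi_l$ are independent standard normal variables, then w.o.p.\ $\sup_{|z|\le1}|\sum_{l\le p}\xi_lz^l|=\Ot(\sqrt p)$. This follows from a union bound over a grid on the circle and Bernstein's inequality for polynomials.

\medskip\noindent\textit{Distances.} By Pinsker's inequality, the distance between $\cN(x,I+\Delta)$ and $\cN(0,I)$ is $O(|x|+\|\Delta\|_F)$. The distance between product densities $\prod f_n$ and $\prod\tilde f_n$ is at most $\big(\sum_n\int(f_n^{1/2}-\tilde f_n^{1/2})^2\big)^{1/2}$.

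\medskip\noindent\textit{Anderson's inequality} \cite{And}. If $\xi$ is centered Gaussian and $C$ is convex and symmetric, then $P(\xi+x\in C)\le P(\xi\in C)$ for every $x$.

\medskip\noindent\textit{The van Trees inequality} \cite{GL}. Consider a smooth one-parameter model with Fisher information $\mathcal I(\theta)$. Let the prior have an absolutely continuous density on a compact interval, vanishing at the endpoints, with Fisher information $\mathcal I_0$. Then every estimator satisfies $\E(\hat\theta-\theta)^2\ge1/(\E\mathcal I(\theta)+\mathcal I_0)$.

\end{document}
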